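# Two Time Reversal Games Match Maximum Likelihood on Multimodal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence and its relatives fit an unnormalized model by comparing each data point with nearby points. When the data have separated modes, such comparisons say almost nothing about the weights of the modes, and the estimators can be exponentially less efficient than maximum likelihood. We show that this loss of efficiency can be removed in polynomial time. Our estimator plays the time reversal game of Yair and Michaeli twice, updating the generator once in between. In an exponential family, it lands within $\varepsilon/\sqrt n$ of the maximum likelihood estimate once the sample size $n$ exceeds a polynomial threshold. Apart from regularity, we assume only that the data density is nearly covered by polynomially many log-concave pieces. These are unknown and may have any shapes, weights and separations. An analogous result holds for binary data. We also prove that adapting the generator to the model is necessary. On binary problems that our estimator solves in polynomial time, every method that chooses its contrastive samples without consulting the model has exponential cost.

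## 1 Introduction

An energy based model specifies a density up to a constant. Maximum likelihood estimation (MLE) is the statistical benchmark for fitting it, but requires samples from the model. Producing them can take exponentially many evaluations of the energy, even for a bounded perturbation of a mixture of two Gaussians (Ge et al., 2018).

The standard alternatives are local. They include contrastive divergence (CD) (Hinton, 2002), score matching (Hyvärinen, 2005) and conditional noise contrastive estimation (CNCE) (Ceylan & Gutmann, 2018). Adding a constant to the energy of an isolated mode barely changes any local comparison. Local methods can therefore miss the weights of the modes (Wenliang & Kanagawa, 2020) and lose an exponential factor in efficiency (Koehler et al., 2023).

Yair & Michaeli (2021) interpreted CD as a game in which a discriminator guesses the direction of a Markov chain and a generator adapts the chain to the model. They argued, and illustrated on a toy problem, that this adaptation lets CD capture global structure that CNCE misses. This raises two questions. Can an adaptive generator recover all the information available to MLE, at polynomial cost, when no local chain mixes? And is adaptation really needed?

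Existing guarantees do not answer them. Improving on Jiang et al. (2018), Glaser et al. (2024) bring CD within a factor of four of the Cramér–Rao bound, using chains long enough to equilibrate the features across modes. Qin & Risteski (2024) obtain a polynomial asymptotic variance for Gaussian mixtures with a shared covariance, using Gaussian convolutions of the model. Uehara et al. (2020) attain asymptotic efficiency through a nonparametric density estimate, without a polynomial bound in the dimension. The closest work is that of Koehler et al. (2024). They show that a learned local chain, started from the data, *samples* accurately from distributions with few slow modes. Their sampler supplies no likelihoods, and its energy may still give the modes the wrong weights.

In this paper, we answer both questions affirmatively. Theorem 1 gives a polynomial time estimator that agrees with MLE to a small fraction of the statistical error. To our knowledge, it is the first such guarantee for general multimodal data. Theorem 3 gives an unconditional exponential separation between adaptive and non-adaptive generators. It covers every noise distribution and every loss, whereas the lower bound of Lee et al. (2023) concerns noise contrastive estimation (NCE) with Gaussian noise.

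## 2 Background

### 2.1 The Time Reversal Game

Let $p$ be the data density and $q$ a transition kernel, called the generator. We draw $X\sim p$ and $\tilde X\sim q(\cdot|X)$, and ask a discriminator to recover their order. Following Yair & Michaeli (2021), a model $p_\theta$ defines

$$
w_\theta(x,\tilde x)=\frac{q(x|\tilde x)\,p_\theta(\tilde x)}{q(\tilde x|x)\,p_\theta(x)},\qquad
\alpha_\theta=\frac{w_\theta}{1+w_\theta},\qquad
\ell(\theta)=\mathbb E\log\big(1+w_\theta(X,\tilde X)\big). \tag{1}
$$

For a symmetric kernel the factors of $q$ cancel. The weight $\alpha_\theta$ is the probability assigned to the reversed order, and $\ell$ is the cross-entropy loss. Neither involves the normalizing constant.

Write $\alpha$ for the weight defined by $p$ itself. It is the true posterior probability of reversal, so the excess of $\ell(\theta)$ over the optimal loss is

$$
\Delta=\mathbb E\,\mathrm{kl}\big(\alpha(X,\tilde X),\alpha_\theta(X,\tilde X)\big), \tag{2}
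$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Here we used that the integrand is unchanged when the pair is swapped.

Accepting a proposal from $q$ with probability $\alpha_\theta$ gives the reversible chain of Barker (1965). The gradient of $\ell$ is the mean CD-1 update of that chain (Olmin et al., 2024).

### 2.2 Local Chains and Their Slow Modes

Our domain $\mathcal X$ is either $[0,1)^d$ or $\{0,1\}^d$. The local generator $q_0$ picks one of the $2d$ moves $x\mapsto x\pm he_i$ uniformly, and stays at $x$ if the move leaves $\mathcal X$. For binary data $h=1$. For continuous data $h$ is a power of $1/2$.

These moves preserve a finite lattice $\mathcal Z$. In the binary case $\mathcal Z=\mathcal X$. In the continuous case $\mathcal Z=\mathcal X\cap(u+h\mathbb Z^d)$ for an offset $u\in[0,h)^d$. We label lattice points by the binary digits of their integer coordinates, most significant first. There are $T=d$ or $T=d\log_2(1/h)$ digits, respectively. The points whose labels begin with a string $s$ form a box $C_s$, which we call a *cell*.

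Let $\pi$ be the normalized restriction of $p$ to $\mathcal Z$. Let $P_t$ be the Barker chain for $\pi$ with proposal $q_0$, modified to reject all moves that change the first $t$ digits. It is reversible for $\pi$ and has one block for each cell of depth $t$. For binary data, the blocks are lazy Gibbs samplers for the conditionals of $p$.

We allow an exceptional set $\mathcal B\subset\mathcal X$, and write $\tilde P_t$ for $P_t$ with the rows and columns in $\mathcal B$ set to zero. Its eigenvalues lie in $[0,1]$ (App. B). For a chain length $k$, define

$$
\kappa_s=\sum_{z\in C_s}\tilde P_{|s|}^{2k}(z,z),\qquad
\kappa=\max_{1\le t\le T}\sum_{|s|=t}\pi(C_s)\,\kappa_s. \tag{3}
$$

Thus $\kappa$ counts the eigenvalues that survive $k$ steps in a typical cell.

## 3 An Efficient Estimator for Multimodal Data

In Sec. 3.1 we state the main result. In Sec. 3.2 we turn the discriminator of the local game into a generator that jumps between modes. In Sec. 3.3 we show that a second game against this generator reproduces MLE. In Sec. 3.4 we consider general energy functions.

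### 3.1 The Main Result

Consider an exponential family

$$
p_\theta(x)\propto\exp\big(b(x)+\langle\theta,\phi(x)\rangle\big),\qquad \theta\in\mathbb R^m,\quad \|\phi(x)\|\le1.
$$

We access $b$ and $\phi$ only by evaluating them at points. Running time counts evaluations and real arithmetic operations. We observe $n$ independent samples from $p=p_{\theta^*}$, where $\|\theta^*\|\le R$ and the Fisher information satisfies $F=\mathrm{Cov}_p(\phi)\succeq\mu I$. Since $\operatorname{tr}F\le1$, we have $m\le1/\mu$.

Let $K,L,R\ge1$. We assume one of the following conditions.

**(C)** The domain is $[0,1)^d$ and $\log p$ is $L$-Lipschitz. There are log-concave functions $f_1,\dots,f_K$ with $0\le f_j\le p$ everywhere and $p\le\sum_j f_j$ outside $\mathcal B$.

**(D)** The domain is $\{0,1\}^d$, and every block of every $\tilde P_t$ has at most $K$ eigenvalues above $1-1/L$.

The covering in (C) exists for every mixture of $K$ log-concave densities. It also exists if the energy is convex on each of $K$ convex regions, with $\mathcal B$ the rest of the domain. Multiplying $p$ by a function with values in $[1,A]$ multiplies $K$ by at most $\lceil A\rceil$. The spiral of Yair & Michaeli (2021), restricted to a cube, can be covered by cutting its plane into small squares. Condition (D) holds for mixtures of $K$ distributions whose conditionals have spectral gap at least $K/L$ (Lemma 1).

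Both conditions concern only the data distribution. Other members of the family may have exponentially many modes.

**Theorem 1.** *There is a universal polynomial $\Pi=\Pi(d,K,L,R,1/\mu,1/\varepsilon)$ with the following property. Let $\varepsilon\in(0,1)$, assume (C) or (D) with $p(\mathcal B)\le1/\Pi$, and let $n\ge\Pi$. Then Algorithm 2 runs in time $\Pi\, n\log n$. With probability at least $1-\varepsilon$, the maximum likelihood estimate $\theta_{\rm ML}$ of all $n$ samples exists, and the output satisfies*

$$
\|\hat\theta-\theta_{\rm ML}\|\le\frac{\varepsilon}{\sqrt n}.
$$

The algorithm uses the numerical bounds in the theorem, but not the pieces $f_j$ or the set $\mathcal B$. If $p(\mathcal B)=0$, we may take $\varepsilon=n^{-c}$ for a small constant $c>0$. Then $\sqrt n(\hat\theta-\theta^*)$ converges in law to $\mathcal N(0,F^{-1})$, so the Cramér–Rao bound is attained exactly.

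### 3.2 From a Local Discriminator to a Global Generator

Suppose the game with generator $q_0$ has produced a discriminator $\hat\alpha$. Let $\hat P_t$ be $P_t$ with acceptance probabilities $\hat\alpha$. These chains capture the shapes of the modes, while the data carry their weights. We combine the two into a normalized distribution $Q$, one digit at a time.

The root cell has mass $Q(C_\emptyset)=1$ and holds $N$ particles, drawn independently from a law $\nu_0$. In our application they are data points. Suppose a cell $C_s$ of depth $t$ holds $N$ particles, of which $N_{sa}$ have next digit $a$. We set

$$
Q(C_{sa})=Q(C_s)\,\frac{N_{sa}}N. \tag{4}
$$

If $N_{sa}>0$, we create $N$ particles for $C_{sa}$. Each independently picks one of those $N_{sa}$ particles and runs $k$ steps of $\hat P_{t+1}$ from it.

All cells of depth $t$ use the same random seed $\omega_t$, and the seeds $\omega_1,\dots,\omega_T$ are independent. Once the seeds and root particles are stored, $Q$ is a fixed probability distribution. We can sample from it, or evaluate it exactly, by following one branch of the tree. This costs $TNk$ chain steps (Algorithm 1).

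The construction combines self-reducibility (Jerrum et al., 1986) with particle splitting (Aldous & Vazirani, 1994). Bounds for particle methods on multimodal targets typically depend on the smallest mode weight along the way (Lee & Santana-Gijzen, 2024). Conditioning on digits can make that weight exponentially small, so we need a bound that does not involve it.

**Theorem 2.** *Let $\pi$ be any positive distribution on $\mathcal Z$. Let $\hat\alpha$ be any discriminator, with excess loss $\Delta$ in the game with data $\pi$ and generator $q_0$. Then*

$$
\mathbb E\,\mathrm{TV}(Q,\pi)\le \mathrm{TV}(\nu_0,\pi)+T\left(\sqrt{\frac{2\kappa}{N}}+2(k+1)\pi(\mathcal B)+\sqrt{2k\Delta}\right). \tag{5}
$$

The second moment and Pinsker estimates below follow the ideas of Koehler et al. (2024). We apply them only to the part of the particle law that lies below $\pi$. This makes the errors of the $T$ levels add rather than multiply.

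*Proof.* Fix $t<T$ and condition on all particles of depth less than $t$. This fixes the masses $Q(C_s)$ for $|s|=t$. In each such cell of positive mass, the particles $Z_1^s,\dots,Z_N^s$ are independent with a common law $\lambda_s$. We will not need independence between cells. Put

$$
\nu_t=\sum_{|s|=t}Q(C_s)\lambda_s,\qquad
\hat\nu_t=\sum_{|s|=t}\frac{Q(C_s)}N\sum_{i=1}^N\delta_{Z_i^s}.
$$

By construction, $\nu_{t+1}=\hat\nu_t\hat P_{t+1}^k$ and $\nu_T=Q$. We drop the subscript $t+1$ from the kernels.

Let $g=\min(\nu_t,\pi)$ and $\hat g=(g/\nu_t)\hat\nu_t$, with $0/0=0$. Then $\hat g\le\hat\nu_t$ and $\mathbb E\hat g=g\le\pi$. In particular,

$$
\mathrm{TV}(\nu_{t+1},\pi)=\sum_z(\pi-\nu_{t+1})_+(z)\le\|\pi-\hat g\hat P^k\|_1.
$$

Since $\pi P=\pi$, we can write

$$
\pi-\hat g\hat P^k=(\pi-g)P^k+(g-\hat g)\tilde P^k+(g-\hat g)(P^k-\tilde P^k)+\hat g(P^k-\hat P^k).
$$

The first term is nonnegative and has mass exactly $\mathrm{TV}(\nu_t,\pi)$.

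The second term has mean zero. Its value at $y\in C_{sa}$ depends only on the particles of $C_s$. Using $g^2/\nu_t\le\pi$ and reversibility, its variance is at most

$$
\frac{Q(C_s)}N\sum_z\frac{g(z)^2}{\nu_t(z)}\tilde P^k(z,y)^2
\le\frac{Q(C_s)}N\,\pi(y)\,\tilde P^{2k}(y,y).
$$

We apply Cauchy–Schwarz within each cell and then across cells. This bounds the expected norm of the second term by

$$
\sum_{s,a}\sqrt{\frac{Q(C_s)\,\pi(C_{sa})\,\kappa_{sa}}N}\le\sqrt{\frac{2\kappa}N}.
$$

For the third term, $P^k-\tilde P^k$ is nonnegative and records the paths that visit $\mathcal B$. The expected norm is therefore at most $2\|\pi(P^k-\tilde P^k)\|_1\le2(k+1)\pi(\mathcal B)$.

The fourth term has expected norm at most $\sum_z\pi(z)\|P^k(z,\cdot)-\hat P^k(z,\cdot)\|_1$. Start both chains from $\pi$, and record their starting points, proposals and decisions. The true chain is stationary, so by (2) each step adds at most $\Delta$ to the divergence between the two records. Pinsker's inequality gives the bound $\sqrt{2k\Delta}$.

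Taking expectations and summing over $t$ proves (5). ∎

For continuous data, we control $\kappa$ as follows (see App. B for the proof).

**Observation 1.** *Assume (C) and $Lh\sqrt d\le1/2$. For every offset, each block of each $\tilde P_t$ has at most $K$ eigenvalues above $1-h^2/(32d^3K)$.*

### 3.3 From a Global Generator to Maximum Likelihood

For continuous data, we turn $Q$ into a density by spreading the mass of each lattice point $u+hz$ uniformly over $hz+[0,h)^d$. We then play a second game, with $q(\cdot|x)=Q$.

The error of $Q$ may be much larger than $n^{-1/2}$. The time reversal weights keep this error from biasing the gradient.

**Observation 2.** *Let $\zeta=\mathrm{TV}(Q,p)$ and $\rho=2\alpha-1$. In the second game, every bounded function $\psi$ satisfies*

$$
\mathbb E\big[(1+\rho)\big(\psi(\tilde X)-\psi(X)\big)\big]=0,\qquad\text{and}\qquad
\mathbb E\rho^2\le\mathbb E|\rho|\le2\zeta. \tag{6}
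$$

*Proof.* Let $A=p(x)Q(\tilde x)$ and $A'=p(\tilde x)Q(x)$. The function $A\alpha=AA'/(A+A')$ is symmetric in $(x,\tilde x)$, which gives the identity. The function $|\rho|=|A-A'|/(A+A')\le1$ is also symmetric, so $\mathbb E|\rho|=\frac12\int|A-A'|$. Both $A$ and $A'$ are within $\zeta$ of $p\otimes p$ in total variation. ∎

*Outline of the proof of Theorem 1.* The complete proof is in App. C. The first game is a convex problem, so polynomially many samples make $\Delta$ small. Theorem 2 then makes $\zeta$ small. In the second game, we pair each remaining data point with $M$ samples from $Q$. By (6), the gradient of twice the empirical loss at $\theta^*$ is the gradient of the negative log-likelihood of those points, plus a centered error of size $O(\sqrt{(\zeta+1/M)/n})$. Both Hessians are close to $F$, so the minimizers are close.

The benefit of a noise distribution close to the data is known for NCE (Gutmann & Hyvärinen, 2012), and motivates learning the noise (Gao et al., 2020). Theorem 2 supplies such a distribution with a polynomial guarantee.

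### 3.4 Models That Are Not Exponential Families

Theorem 2 places no restriction on the discriminator, which may be a deep network. For such models we cannot guarantee that optimization succeeds. However, success in the second game implies global accuracy.

**Observation 3.** *Let $p'$ be any positive density, let $\delta=\log(p'/p)$, and let $\Delta'$ be the excess loss of $p'$ in the second game. For independent $X,X'\sim p$,*

$$
\mathbb E\tanh\frac{|\delta(X)-\delta(X')|}2\le\sqrt{2\Delta'}+7\zeta,\qquad\text{and}\qquad
\Delta'\le D_{\rm KL}(p\|p').
$$

*Proof.* Let $\sigma$ be the logistic function and $D=\delta(\tilde X)-\delta(X)$. If $\alpha=\sigma(v)$, then $p'$ has weight $\alpha'=\sigma(v+D)$. We have $|\sigma(v+D)-\sigma(D)|\le\tanh(|v|/4)\le|\rho|$. Hence

$$
\tanh(|D|/2)=2|\sigma(D)-\tfrac12|\le2|\alpha'-\alpha|+3|\rho|.
$$

Apply Pinsker's inequality and (6), and then replace $\tilde X\sim Q$ by $X'\sim p$ at a cost of $\zeta$.

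For the second claim, consider the joint law of the displayed pair and its label. Its versions under $p$ and $p'$ have divergence $D_{\rm KL}(p\|p')$. By (2), $\Delta'$ is the conditional term in the chain rule for this divergence. ∎

Since $X$ and $X'$ are independent, the first inequality also compares energies in different modes.

## 4 Illustration Through a Hard Example

We now show that the generator must consult the model. Consider a learner that sees the data and then evaluates $(b,\phi)$ in batches. Each batch may depend on the data and on all earlier answers, and computation is unlimited. Pseudolikelihood, NCE and CNCE need only one batch. This remains true with any other loss, and with any noise distribution fitted to the data alone.

**Theorem 3.** *For every sufficiently large odd $d$, there is a collection of one-parameter problems satisfying (D) with $\mathcal B=\emptyset$, $K=d^2$, $L=d^7$, $R=2$ and $\mu=1/5$, for which the following holds. Suppose a learner uses at most $e^{d/50}$ samples, $e^{d/50}$ evaluations and $d/20$ batches. Then on some problem in the collection, $|\hat\theta-\theta^*|>1/2$ with probability at least $1/3$.*

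By Theorem 1, our estimator matches MLE on all these problems in polynomial time.

The example consists of thin random sheets that can be followed only step by step. Let $d=2r+1$ and $x=(a,y,z)$, where $a\in\{0,1\}$ and $y,z\in\{0,1\}^r$. Let $\Gamma_l(z,z')$ take its first $l$ bits from $z'$ and the rest from $z$. A function $H:\{0,1\}^r\to\{0,1\}^r$ defines a sheet

$$
f_H(y,z)=\#\big\{(y',l):\ y'\text{ is adjacent to }y,\ 0\le l\le r,\ z=\Gamma_l(H(y),H(y'))\big\}.
$$

Every sheet has total mass $W=r(r+1)2^r$. For $J\in\{1,4\}$ and functions $H_1,\dots,H_J$, set

$$
e^{b(0,y,z)}=W4^{-r},\qquad e^{b(1,y,z)}=4^{-r}+\sum_{j=1}^Jf_{H_j}(y,z),\qquad \phi(x)=a,\qquad\theta^*=-\log J. \tag{7}
$$

For both values of $J$, about half of the data have $a=1$. Estimating $\theta^*$ thus amounts to counting the sheets. For random $H_j$, this requires travelling along a sheet from one data point toward another. The proof is in App. E.

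Ordinary CD-$k$ also stalls here. For $|\theta|\le2$, a stationary Gibbs step changes $a$ with probability at most

$$
\frac1W\sum_{y,z}\min\big(e^{b(0,y,z)},e^{\theta+b(1,y,z)}\big)=O(r^22^{-r}).
$$

Since $p/p_\theta$ is bounded by a constant, the update from a data point is zero with probability $1-O(kr^22^{-r})$.

## 5 Conclusion

The time reversal view separates contrastive learning into a discriminator and a generator. We showed that one well-chosen update of the generator suffices to match maximum likelihood on multimodal data in polynomial time. We also showed that generators which ignore the model cannot do so in general. The efficiency result requires a well-specified exponential family, and its polynomial has high degree, so we do not claim that the algorithm is practical as it stands. It does show that barriers between a polynomial number of modes need not cost any statistical efficiency.

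## A Algorithms

**Algorithm 1: Sampling from or evaluating $Q$.**

*Require:* root particles, discriminator $\hat\alpha$, seeds $\omega_1,\dots,\omega_T$.

Start with the root particles and the value $1$. For $t=1,\dots,T$:

1. To sample, let $a$ be digit $t$ of a particle chosen uniformly with fresh randomness. To evaluate at $z$, let $a$ be digit $t$ of $z$.
2. Multiply the value by the fraction of particles whose digit $t$ is $a$. If there are none, return $0$.
3. Using $\omega_t$, draw $N$ of those particles with replacement and run each for $k$ steps of $\hat P_t$.

Return the digits and the value.

**Algorithm 2: Two time reversal games.**

*Require:* $n$ data points and the parameters $h,k,N,n_1,M$ of App. C.

1. Run averaged stochastic gradient descent on (1) with generator $q_0$, using $n_1$ data points. Let $\hat\alpha$ be the resulting discriminator.
2. Take $N$ new data points as root particles. For continuous data, first set $u=X\bmod h$ for one further data point $X$, and replace each root particle $x$ by $u+h\lfloor x/h\rfloor$. Draw the seeds, which defines $Q$.
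3. Pair each remaining data point with $M$ independent samples from $Q$.
4. Minimize the empirical loss (1) of these pairs by gradient descent, and return the result.

## B Counting the Slow Modes

For a nonnegative function $f$ on a cell $C$, define

$$
\mathcal E_f(\psi)=\frac1{2d}\sum_{\{z,z'\}}\frac{f(z)f(z')}{f(z)+f(z')}\big(\psi(z)-\psi(z')\big)^2,
$$

where the sum is over adjacent points of $C$ and $0/0=0$. This form is increasing and homogeneous in $f$. We say that $f$ *has gap $\gamma$* if $\mathcal E_f(\psi)\ge\gamma\sum_C f\psi^2$ whenever $\sum_C f\psi=0$.

On the block of $C$, we have $\mathcal E_\pi(\psi)=\langle\psi,(I-P_t)\psi\rangle_\pi$. The inequality $\frac{ab}{a+b}(x-y)^2\le ax^2+by^2$ gives $0\le\mathcal E_\pi(\psi)\le\|\psi\|_\pi^2$. Thus $P_t$ and its compression $\tilde P_t$ have eigenvalues in $[0,1]$.

The following is a variant of the mixture argument in Koehler et al. (2024).

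**Lemma 1.** *Suppose $g_1,\dots,g_K\le\pi$ each have gap $\gamma$ on $C$, and $\pi\le\sum_jg_j$ on $C\setminus\mathcal B$. Then the block of $\tilde P_t$ on $C$ has at most $K$ eigenvalues above $1-\gamma/K$.*

*Proof.* Among functions vanishing on $\mathcal B$, the constraints $\sum_Cg_j\psi=0$ define a subspace of codimension at most $K$. On this subspace,

$$
K\mathcal E_\pi(\psi)\ge\sum_j\mathcal E_{g_j}(\psi)\ge\gamma\sum_j\sum_Cg_j\psi^2\ge\gamma\|\psi\|_\pi^2.
$$

The Courant–Fischer theorem completes the proof. ∎

*Proof of Observation 1.* Discard any $f_j$ that vanishes identically. For $x\in\mathbb R^d$, define

$$
g_j(x)=\sup_{y\in\mathcal X}f_j(y)e^{-L\|x-y\|}.
$$

This function is positive and $\log g_j$ is $L$-Lipschitz. It is log-concave, because partial maximization preserves concavity. Since $f_j\le p$ and $\log p$ is $L$-Lipschitz, we have $f_j\le g_j\le p$ on $\mathcal X$. By Lemma 1 and homogeneity, it suffices to show that $g=g_j$ has gap $h^2/(32d^3)$ on every cell $C$.

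We use a standard lattice argument (Applegate & Kannan, 1991). It rests on the following inequality (Dyer & Frieze, 1991; Lovász & Simonovits, 1993). If $g$ is log-concave on a convex body of diameter $D$, partitioned into measurable sets $A_1,A_2,A_3$, then

$$
\int_{A_3}g\ge\frac{2\operatorname{dist}(A_1,A_2)}D\min\Big(\int_{A_1}g,\int_{A_2}g\Big).
$$

Center a cube of side $h$ at each point of $C$. The union is a box of diameter at most $\sqrt d$. Put $\tau=Lh\sqrt d\le1/2$. On each small cube, $g$ is within a factor $e^{\tau/2}$ of its central value.

For $S\subset C$, let $A_1$ be the union of its cubes and $A_3$ a surrounding layer whose width tends to zero. In the limit, the inequality bounds the integral of $g$ over the faces between $S$ and $C\setminus S$. Writing $g(S)=\sum_Sg$, we obtain

$$
e^{\tau/2}h^{d-1}\sum_{\text{cut edges}}\min\big(g(z),g(z')\big)\ge\frac2{\sqrt d}\,e^{-\tau/2}h^d\min\big(g(S),g(C\setminus S)\big).
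$$

Since $ab/(a+b)\ge\frac12\min(a,b)$ and $e^{-\tau}\ge\frac12$, the Barker chain for $g$ has conductance $\Phi\ge h/(4d^{3/2})$. By Cheeger's inequality (Sinclair & Jerrum, 1989), its gap is at least $\Phi^2/2\ge h^2/(32d^3)$. ∎

## C Derivation of the Efficiency Guarantee

We first record a deterministic estimate. Matrix norms are operator norms unless stated otherwise.

**Lemma 2.** *Let $\Psi$ be convex on $\mathbb R^m$ with a $2$-Lipschitz Hessian. Suppose*

$$
\|\nabla^2\Psi(\theta^*)-F\|\le\eta\le\mu/4,\qquad\|\nabla\Psi(\theta^*)\|\le G\le\mu^2/32.
$$

*Then $\Psi$ has a unique minimizer $\theta_\Psi$, with $\|\theta_\Psi-\theta^*\|\le2G/\mu$ and*

$$
\|\theta_\Psi-\theta^*+F^{-1}\nabla\Psi(\theta^*)\|\le\frac{2G}{\mu^2}\Big(\eta+\frac{2G}\mu\Big).
$$

*Proof.* Within distance $\mu/8$ of $\theta^*$, the Hessian is at least $(\mu/2)I$. The radial derivative is therefore positive at distances in $(2G/\mu,\mu/8]$. Convexity gives existence, uniqueness and the distance bound.

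Integrating the Hessian along the segment to $\theta_\Psi$ gives

$$
0=\nabla\Psi(\theta^*)+(F+E)(\theta_\Psi-\theta^*),\qquad\|E\|\le\eta+2G/\mu.
$$

Multiplying by $F^{-1}$ proves the last claim. ∎

*Proof of Theorem 1.* Let $\xi=c\,\varepsilon^3\mu^3$ for a sufficiently small absolute constant $c$. All constants in $O(\cdot)$ are absolute.

**Parameters.** Under (C), let $h$ be the largest power of $1/2$ with $\tau=Lh\sqrt d\le\xi/20$, and put $\gamma=h^2/(32d^3K)$. Under (D), put $\tau=0$ and $\gamma=1/L$. Set

$$
k=\Big\lceil\frac T\gamma\Big\rceil,\quad
N=\Big\lceil\frac{32(K+1)T^2}{\xi^2}\Big\rceil,\quad
n_1=\Big\lceil\Big(\frac{64kRT^2}{\xi^2}\Big)^2\Big\rceil,\quad
M=\Big\lceil\frac1\xi\Big\rceil.
$$

Let $n_0=n_1+N+1$. The second game uses the last $n_2=n-n_0$ data points. Choose $\Pi$ large enough that the hypotheses imply

$$
n\ge2n_0/\xi,\qquad p(\mathcal B)\le\frac{\xi}{8T(k+1)}.
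$$

In particular, $n_2\ge n/2\ge32/\xi^2$.

**The first game.** Its loss is convex in $\theta$, with stochastic gradients of norm at most $2$. Averaged stochastic gradient descent from $0$, with step size $R/(2\sqrt{n_1})$, has expected loss at most $\ell(\theta^*)+2R/\sqrt{n_1}$ (Shalev-Shwartz & Ben-David, 2014, Theorem 14.8). Hence $\mathbb E\Delta\le2R/\sqrt{n_1}$.

**The generator.** By Observation 1 or (D),

$$
\kappa\le K+2^T(1-\gamma)^{2k}\le K+1.
$$

In the continuous case, $\pi$ is the conditional law of a data point given its offset $u$. Our offset comes from an independent data point. Averaging over it therefore turns the lattice excess loss into $\Delta$, and $\pi(\mathcal B)$ into $p(\mathcal B)$.

Also, $p$ varies by a factor of at most $e^\tau$ on each small cube. The law $\nu_0$ of a rounded data point thus satisfies $\nu_0\ge e^{-2\tau}\pi$, so $\mathrm{TV}(\nu_0,\pi)\le2\tau$. Spreading $\nu_0$ over the small cubes gives a density of at least $e^{-\tau}p$. Hence spreading $\pi$ gives a density within $3\tau$ of $p$.

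In both cases, Theorem 2 and Jensen's inequality show that $\zeta=\mathrm{TV}(Q,p)$ satisfies

$$
\mathbb E\zeta\le5\tau+T\sqrt{\frac{2(K+1)}N}+2T(k+1)p(\mathcal B)+T\sqrt{\frac{4kR}{\sqrt{n_1}}}\le\xi. \tag{8}
$$

**The gradient of the second game.** Let $\Lambda$ be the average negative log-likelihood of all $n$ points, and let

$$
\Psi(\theta)=\frac2{n_2M}\sum_{i,j}\log\big(1+w_\theta(X_i,\tilde X_{ij})\big).
$$

Pairs with $Q(X_i)=0$ contribute zero. Write $V=\phi(\tilde X)-\phi(X)$, and use a bar for the average over the $n_2M$ pairs.

Condition on the first $n_0$ data points and on $Q$. By (6), $\nabla\Psi(\theta^*)=\overline{(1+\rho)V}$ has mean zero. Therefore

$$
\nabla\Psi(\theta^*)=\big(\mathbb E_p\phi-\overline{\phi(X)}\big)+\big(\overline{\phi(\tilde X)}-\mathbb E_Q\phi\big)+\big(\overline{\rho V}-\mathbb E[\rho V]\big).
$$

The second bracket has mean square at most $1/(n_2M)$. The third is a centered average of $n_2$ independent blocks, so its mean square is at most $\mathbb E\|\rho V\|^2/n_2\le8\zeta/n_2$.

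Now remove the conditioning. The first bracket differs from $\nabla\Lambda(\theta^*)$ by a vector of mean square $(1/n_2-1/n)\operatorname{tr}F\le\xi/n$. With (8), this gives

$$
\mathbb E\|\nabla\Psi(\theta^*)-\nabla\Lambda(\theta^*)\|^2=O(\xi/n),\qquad
\mathbb E\|\nabla\Lambda(\theta^*)\|^2\le1/n. \tag{9}
$$

**The Hessians.** We have $\nabla^2\Lambda(\theta^*)=F$ and $\nabla^2\Psi(\theta^*)=\frac12\overline{(1-\rho^2)VV^\top}$.

Under $p\otimes p$, the mean of $\frac12VV^\top$ is $F$. Passing to $p\otimes Q$ changes it by at most $2\zeta$. The term with $\rho^2$ contributes at most $4\zeta$. Each summand has Frobenius norm at most $2$, so the expected fluctuation is at most $2/\sqrt{n_2}\le\xi$. Thus

$$
\mathbb E\|\nabla^2\Psi(\theta^*)-F\|\le7\xi. \tag{10}
$$

Both functions are convex with $2$-Lipschitz Hessians. For $\Psi$, this follows from $\|V\|\le2$ and $|\sigma''|\le1/8$. For $\Lambda$, a third derivative along unit vectors $v',v,v$ equals $\mathbb E_{p_\theta}[\langle v',\phi_c\rangle\langle v,\phi_c\rangle^2]$, where $\phi_c=\phi-\mathbb E_{p_\theta}\phi$. This is at most $2$ in absolute value.

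**The minimizers.** Apply Markov's inequality to (9) and (10). With probability at least $1-\varepsilon$, the two gradients at $\theta^*$ differ by $O(\sqrt{\xi/(\varepsilon n)})$, and both functions admit the bounds

$$
\eta=O(\xi/\varepsilon),\qquad G=O(1/\sqrt{\varepsilon n}).
$$

Since $n^{-1/2}\le\xi$, Lemma 2 applies to both when $c$ is small. It gives

$$
\sqrt n\,\|\theta_\Psi-\theta_{\rm ML}\|
=O\left(\frac{\sqrt\xi}{\mu\sqrt\varepsilon}+\frac{\xi}{\mu^2\varepsilon^{3/2}}+\frac{\xi}{\mu^3\varepsilon}\right)\le\frac\varepsilon2.
$$

**Running time.** Each of the $O(nM)$ calls to Algorithm 1 takes $TNk$ chain steps. It remains to minimize $\Psi$, which satisfies $\nabla^2\Psi\preceq2I$.

On the event above, gradient descent from $0$ with step size $1/2$ has suboptimality at most $(R+1)^2/j$ after $j$ steps. The Hessian is at least $(\mu/2)I$ on the ball of radius $\mu/16$ about $\theta_\Psi$. Outside this ball, the suboptimality is therefore at least $\mu^3/1024$. The iterates enter the ball within $O(R^2/\mu^3)$ steps, and then contract by a factor $1-\mu/4$ per step. After $O(\mu^{-1}\log(n/\varepsilon))$ more steps, they are within $\varepsilon/(2\sqrt n)$ of $\theta_\Psi$. We stop after this predetermined number of steps, and enlarge $\Pi$ to cover the total cost. ∎

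## D Details of the Hard Example

*Proof of Theorem 3.* At $\theta^*$, the sides $a=0$ and $a=1$ of (7) have unnormalized masses $W$ and $W+1/J$. Hence $F\ge1/5$. Also $|\theta^*|\le\log4<2$.

**Condition (D).** We use the Poincaré inequality on a subcube $Y$, which states that

$$
\sum_{y\in Y}\big(\chi(y)-\bar\chi\big)^2\le\frac12\sum_{\{y,y'\}\subset Y\text{ adjacent}}\big(\chi(y)-\chi(y')\big)^2, \tag{11}
$$

where $\bar\chi$ is the mean of $\chi$. It shows that a constant function on a subcube has gap $1/(2d)$. A point mass has every gap.

Consider a sheet $f_H$ in a cell that restricts $y$ to a subcube $Y$ and leaves $z$ free. Given $\psi$, let $D$ be the sum of its squared differences over edges within the support of the sheet in this cell. Let $D_y$ be the contribution of edges along which $y$ is fixed. Since $f_H\ge1$ on its support, $\mathcal E_{f_H}(\psi)\ge D/(4d)$.

Put $\chi(y)=\psi(y,H(y))$. Every support point $(y,z)$ is joined to $(y,H(y))$ by at most $r$ support edges with $y$ fixed. Hence $(\psi(y,z)-\chi(y))^2\le rD_y$.

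For adjacent $y,y'\in Y$, the support points $(y,H(y'))$ and $(y',H(y'))$ are adjacent. So $(\chi(y)-\chi(y'))^2$ is at most $2rD_y$ plus twice the squared difference on that edge. Summing and using (11) gives $\sum_y(\chi(y)-\bar\chi)^2\le r^2D$. Each $y$ carries mass $r(r+1)$, so

$$
\sum f_H(\psi-\bar\chi)^2\le r(r+1)(2r+2r^2)D\le d^4D/8.
$$

Thus the sheet has gap $2/d^5$.

In a cell that leaves $z$ free, $p$ is a sum of at most four scaled sheets and two constant functions on subcubes. In any deeper cell, $a$ and $y$ are fixed, and $p$ is a constant plus at most $4r(r+1)=d^2-1$ point masses. Lemma 1 now gives (D) with $K=d^2$ and $L=d^7$.

**The lower bound.** Choose all labels $H_j(y)$ independently and uniformly. We reveal them batch by batch, as is customary in parallel query lower bounds (Nemirovski, 1994).

Except with probability at most $n2^{-r}$, no data point comes from the term $4^{-r}$ on side $a=1$, so we omit that term from the data law. Each point then chooses its side by a fair coin. A point $i$ on side $1$ chooses a sheet $j_i$, a vertex $y_i$, a neighbor $y_i'$ and a position $l_i$, all uniformly and independently of the labels.

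Condition on these choices, the points on side $0$, and the learner's randomness. Let

$$
A_t=\{(j_i,y):\ i\text{ is on side }1,\ \operatorname{dist}(y,y_i)\le t\},
$$

where the distance is the Hamming distance. The data are determined by the labels indexed by $A_1$.

Each sheet is a sum of paths, indexed by $(j,y,y')$. Define a restricted oracle that answers batch $t$ as in (7), but counts a path only if $(j,y)$ or $(j,y')$ lies in $A_t$. Its answers depend only on labels in $A_{t+1}$. By induction, the queries of batch $t$ to this oracle depend only on labels in $A_t$.

Both labels of an omitted path lie outside $A_t$. Each of its points therefore has a uniform $z$-coordinate, independent of the queries in batch $t$. A query concerns at most $4r(r+1)$ path points, so the true and restricted answers differ with probability at most $d^22^{-r}$. The two executions thus agree except with probability $e^{d/50}d^22^{-r}=o(1)$.

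By Hoeffding's inequality, the vertices $y_i$ are at pairwise distance greater than $r/4$, except with probability $n^2e^{-r/8}=o(1)$. For large $d$, the balls of radius $d/20+1$ about them are then disjoint. In that case the restricted execution sees one independent uniform label for each vertex in these balls. Its law does not depend on the indices $j_i$, and is the same for $J=1$ and $J=4$.

The laws of $\hat\theta$ for the two values of $J$ therefore differ by $o(1)$ in total variation. The two values of $\theta^*$ differ by $\log4>1$. Averaged over $J$ and the labels, the probability that $|\hat\theta-\theta^*|>1/2$ is thus at least $1/2-o(1)$. For some fixed problem it is at least $1/3$. ∎
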